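# How far weak continuity can be removed from a viscosity type projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity Tseng method with self-adaptive step sizes converges strongly for pseudomonotone, $L$-Lipschitz, sequentially weakly continuous operators, whatever the initial step size $\rho_0$. We study whether weak continuity is needed when the operator is the gradient of a pseudoconvex function. It can be dropped if $\rho_0L\le\max\{1/2,\,1/(50\mu)\}$, where $\mu$ is the parameter of the step size rule. Some such restriction is necessary. For every $\mu\in(0,1)$ we construct a pseudoconvex function with Lipschitz gradient and a unique minimizer, a contraction, and admissible weights, for which $\rho_0L$ is large and the iterates do not even converge weakly.

**Keywords:** Pseudomonotone operator, pseudoconvex function, Tseng extragradient method, viscosity method, counterexample.

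## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $E$, and let $G:E\to E$. We consider the variational inequality problem

$$\text{find } u^*\in K \text{ with } \langle G(u^*),y-u^*\rangle\ge0\quad\text{for all } y\in K, \tag{VIP}$$

and denote its solution set by $\Omega$. Tseng's method [13] solves such problems with one projection per iteration, and Moudafi's viscosity step [9] is a standard way to obtain strong convergence. The following combination was studied by Yang and Liu [16] for monotone operators and by Muangchoo [10] for pseudomonotone ones.

**Algorithm A.** Take $u_0\in K$, $\mu\in(0,1)$, $\rho_0>0$ and a contraction $g:E\to E$ with constant $\xi<1$. Take *admissible weights*, meaning $\phi_n\in(0,1)$ with $\phi_n\to0$ and $\sum\phi_n=\infty$. Compute

$$v_n=P_K[u_n-\rho_nG(u_n)],\qquad t_n=v_n+\rho_n[G(u_n)-G(v_n)],$$

$$u_{n+1}=\phi_ng(u_n)+(1-\phi_n)t_n,\qquad \rho_{n+1}=\min\Big\{\rho_n,\frac{\mu\|u_n-v_n\|}{\|G(u_n)-G(v_n)\|}\Big\},$$

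with $\rho_{n+1}=\rho_n$ when the denominator vanishes. One may stop if $u_n=v_n$; we consider infinite runs.

By [10, Theorem 3.4], the iterates converge strongly to $u^*=P_\Omega g(u^*)$ if $\Omega\ne\emptyset$ and $G$ is pseudomonotone, $L$-Lipschitz and sequentially weakly continuous. The feature emphasized there is that $\rho_0$ can be chosen without knowing $L$.

Weak continuity is a common hypothesis in this subject [3, 4, 14], but it is restrictive in infinite dimensions. It has been relaxed to the condition

$$x_n\rightharpoonup x\ \Longrightarrow\ \|G(x)\|\le\liminf\|G(x_n)\|; \tag{1.1}$$

see, for example, [11]. Both hypotheses serve to show that a weak limit of approximate solutions is a solution.

We treat the case $G=\nabla f$ with $f$ pseudoconvex, which is the setting of the fractional program in [10, Example 4.4]. Here the need for weak continuity turns out to depend on the step size.

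* If $\rho_0L\le\max\{1/2,1/(50\mu)\}$, then Algorithm A converges strongly with no weak continuity assumption of any kind. This holds for every $K$, every contraction and all admissible weights (Theorem 3.2).
* For every $\mu$, convergence can fail when $\rho_0L$ is large, for a suitable contraction and suitable admissible weights. This happens even with $K=E$ and a unique solution (Theorem 4.1).

Thus, for gradients, Algorithm A can do without weak continuity or without a bound on $\rho_0L$, but not without both. To our knowledge, neither result was known. We do not determine the exact threshold for $\rho_0L$.

The convergence proof combines a descent estimate, related to the one Boţ and Csetnek [2] used for Tseng's method in nonconvex optimization, with Fejér monotonicity relative to sublevel sets, as in Kiwiel and Murty [7]. The counterexample borrows from Baillon [1] and Hundal [5] the idea of a trajectory that escapes along an orthonormal sequence. Its new ingredient is a mechanism by which steps that pass the step size test climb from arbitrarily small values of $f$ to a fixed value.

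Section 2 collects preliminary facts. Section 3 proves the convergence theorem, and Section 4 gives the counterexample.

## 2. Preliminaries

We use the following conditions. The first four are those of [10].

* **(B1)** $\Omega\neq\emptyset$.
* **(B2)** For all $x,y\in E$, $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$.
* **(B3)** $G$ is $L$-Lipschitz on $E$.
* **(B4)** $x_n\rightharpoonup x$ implies $G(x_n)\rightharpoonup G(x)$.
* **(B5)** $G=\nabla f$ for a function $f:E\to\mathbb R$.

Condition (B4) is never assumed below. Under (B5), condition (B2) says that $f$ is pseudoconvex [6].

**Lemma 2.1.** *Assume* (B2), (B3) *and* (B5).

1. *If $\langle G(x),y-x\rangle\ge0$, then $f$ is nondecreasing along the segment from $x$ to $y$. In particular, $\Omega=\operatorname{argmin}_Kf$.*
2. *If $f(y)\le f(x)$, then $\langle G(x),y-x\rangle\le0$.*
3. *The sets $K_c=\{x\in K:f(x)\le c\}$ are closed and convex. If $f(y)<c$ and $f(z)\le c$, then $f<c$ on the open segment between $y$ and $z$.*

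*Proof.* For (1), apply (B2) to $x$ and each point of the segment. If $\langle G(x),y-x\rangle>0$, this gives $f(y)>f(x)$, which is (2). For (3), let $x$ lie strictly between $y$ and $z$. Either $\langle G(x),y-x\rangle\ge0$, and then $f(x)\le f(y)$, or $\langle G(x),z-x\rangle>0$, and then $f(x)<f(z)$. ∎

**Lemma 2.2** ([15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$, where $\tau_n\in(0,1)$, $\tau_n\to0$, $\sum\tau_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

Write $D_n=\|u_n-v_n\|$ and $\sigma_n=\min\{\mu\rho_n/\rho_{n+1},\,\rho_0L\}$. The next lemma contains the standard estimates for Algorithm A; compare [10, Section 3].

**Lemma 2.3.** *Assume* (B1)–(B3) *and* (B5). *Then $\rho_n$ decreases to some $\rho>0$, $\|t_n-v_n\|\le\sigma_nD_n$, and $\sigma_n<1$ for large $n$. For $y\in K$,*

$$\langle u_n-t_n,y-v_n\rangle\le\rho_n\langle G(v_n),y-v_n\rangle. \tag{2.1}$$

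*If $\|t_n-v_n\|\le D_n$, then*

$$\|t_n-y\|^2\le\|u_n-y\|^2-2\rho_n\langle G(v_n),v_n-y\rangle. \tag{2.2}$$

*If also $f(y)\le f(v_n)$, then*

$$\|u_{n+1}-y\|^2\le(1-(1-\xi)\phi_n)\|u_n-y\|^2+2\phi_n\langle g(y)-y,u_{n+1}-y\rangle. \tag{2.3}$$

*The sequences $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ are bounded.*

*Proof.* The first assertions follow from the step size rule and $\rho_n\ge\min\{\rho_0,\mu/L\}$. The projection inequality for $v_n$ is (2.1). Inequality (2.2) then follows from

$$\|t_n-y\|^2-\|u_n-y\|^2=\|t_n-v_n\|^2-D_n^2+2\langle u_n-t_n,y-v_n\rangle .$$

If $f(y)\le f(v_n)$, Lemma 2.1(2) gives $\|t_n-y\|\le\|u_n-y\|$. Hence $u_{n+1}-y=A+\phi_n(g(y)-y)$ with $\|A\|\le(1-(1-\xi)\phi_n)\|u_n-y\|$. The inequality $\|A+B\|^2\le\|A\|^2+2\langle B,A+B\rangle$ yields (2.3). For $y\in\Omega$ and large $n$, the same decomposition gives

$$\|u_{n+1}-y\|\le\max\{\|u_n-y\|,\ \|g(y)-y\|/(1-\xi)\}.$$

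So $\{u_n\}$ is bounded, and hence so are $\{v_n\}$ and $\{t_n\}$. ∎

## 3. Viscosity method without weak continuity

In this section we assume (B1)–(B3), (B5) and

$$\rho_0L\le\max\Big\{\frac12,\ \frac1{50\mu}\Big\}. \tag{3.1}$$

**Lemma 3.1.** *There are constants $a,c,C>0$ such that $V_n=f(v_n)+aD_n^2$ satisfies*

$$V_{n+1}\le V_n-cD_n^2+C\phi_n^2\quad\text{for all large }n. \tag{3.2}$$

*Proof.* Put $D=D_{n+1}$, $e=\|v_n-u_{n+1}\|$ and $\Delta=\rho_{n+1}(f(v_{n+1})-f(v_n))$. By boundedness, $e\le\sigma_nD_n+M\phi_n$ for some constant $M$.

*Case 1: $\rho_0L\le1/2$.* The point $v_{n+1}$ minimizes over $K$ the function

$$x\mapsto f(u_{n+1})+\langle G(u_{n+1}),x-u_{n+1}\rangle+\frac{\|x-u_{n+1}\|^2}{2\rho_{n+1}}.$$

The first two terms together differ from $f(x)$ by at most $\|x-u_{n+1}\|^2/(4\rho_{n+1})$. Comparing $x=v_{n+1}$ with $x=v_n$, and using $\sigma_n\le1/2$, we get

$$\Delta\le-\tfrac14D^2+\tfrac34e^2\le-0.25\,D^2+0.225\,D_n^2+C\phi_n^2 .$$

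*Case 2: $\rho_0L>1/2$.* Put $\Lambda=\max\{1,\rho_0L\}$. Then $\mu\Lambda\le1/25$, so $\sigma_n\Lambda\le1/20$ for large $n$. With $d=v_n-v_{n+1}$, inequality (2.1) gives

$$\rho_{n+1}\langle G(v_{n+1}),d\rangle\ge\langle u_{n+1}-t_{n+1},d\rangle\ge\|d\|\,(\|d\|-e-D/10). \tag{3.3}$$

Suppose first that $D>4e$. Then $\|d\|\ge3D/4$, and the slope of $f$ at $v_{n+1}$ towards $v_n$ is at least $0.4D/\rho_{n+1}$. Since $L\le\Lambda/\rho_{n+1}$, the function gains at least $0.08D^2/(\rho_{n+1}\Lambda)$ on the initial piece of this segment of length $0.4D/\Lambda$. By Lemma 2.1(1), it does not decrease afterwards. Thus $\Delta\le-0.08D^2/\Lambda$.

Suppose next that $D\le4e$. Then $\|d\|\le5e$, and (3.3) and (B3) give

$$\Delta\le\|d\|(1.4e-\|d\|)+\tfrac12\Lambda\|d\|^2\le13\Lambda e^2.$$

In either event,

$$\Delta\le-\frac{0.08}{\Lambda}D^2+15\Lambda e^2\le-\frac{0.08}{\Lambda}D^2+\frac{0.075}{\Lambda}D_n^2+C\phi_n^2 .$$

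In both cases the coefficient of $D_n^2$ is strictly smaller than that of $-D^2$. Dividing by $\rho_{n+1}\to\rho>0$ proves (3.2). ∎

The series $\sum\phi_n^2$ may diverge, so (3.2) alone does not make $V_n$ converge. The next proof handles this by working on long blocks of indices where $V_n$ is almost constant.

**Theorem 3.2.** *Assume* (B1)–(B3), (B5) *and* (3.1). *For every contraction $g$ and all admissible weights, the sequences $\{u_n\}$, $\{v_n\}$ and $\{t_n\}$ of Algorithm A converge strongly to $u^*=P_\Omega g(u^*)$.*

*Proof.* Let $\bar c=\limsup V_n$. We claim that $\bar c=f(u^*)$. Suppose instead that $\bar c>f(u^*)$.

Choose blocks of indices $I_k=[l_k,m_k)$ with

$$l_k\to\infty,\qquad V_{m_k}\to\bar c,\qquad k\le\sum_{I_k}\phi_n\le k+1,\qquad \max_{I_k}\phi_n\le k^{-2}.$$

Then $\sum_{I_k}\phi_n^2\to0$. By (3.2), uniformly for $n\in I_k$,

$$\bar c-o(1)\le V_{n+1}\le V_n-cD_n^2+o(1)\le\bar c-cD_n^2+o(1).$$

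Hence $D_n\to0$, $f(v_n)\to\bar c$ and $\|u_{n+1}-v_n\|\to0$, uniformly on these blocks.

Let $z$ be the fixed point of the contraction $P_{K_{\bar c}}\circ g$. Sublevel sets are weakly closed, so every weak cluster point of $u_{n+1}$ along the blocks lies in $K_{\bar c}$. Therefore

$$\limsup_{k\to\infty}\ \max_{n\in I_k}\ \langle g(z)-z,u_{n+1}-z\rangle\le0. \tag{3.4}$$

For $\theta\in(0,1)$ put $z_\theta=z+\theta(u^*-z)$. Lemma 2.1(3) gives $f(z_\theta)<\bar c$. Thus, for large $k$, inequality (2.3) holds with $y=z_\theta$ throughout $I_k$. By (3.4), the inner product in it is at most $C\theta+o(1)$, with $C$ independent of $\theta$. Iterating over the block gives

$$\limsup_{k\to\infty}\|u_{m_k-1}-z_\theta\|^2\le\frac{2C\theta}{1-\xi}.$$

Letting $\theta\to0$, we find that $u_{m_k-1}\to z$ in norm. Since $D_{m_k-1}\to0$, it follows that $f(z)=\bar c$ and $z=P_K[z-\rho G(z)]$. So $z\in\Omega$, which contradicts $\bar c>f(u^*)$. This proves the claim.

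Since $f(v_n)\ge f(u^*)$, we now have $D_n\to0$ and $f(v_n)\to f(u^*)$. All weak cluster points of $\{u_n\}$ therefore lie in $\Omega$, and

$$\limsup\langle g(u^*)-u^*,u_{n+1}-u^*\rangle\le0.$$

Inequality (2.3) with $y=u^*$ and Lemma 2.2 give $u_n\to u^*$. The other two sequences follow because $D_n\to0$. ∎

**Remark 3.3.** If function values are available, a modified step size rule avoids (3.1). Take $\mu\le1/2$ and include in the minimum defining $\rho_{n+1}$ the two numbers

$$\frac{\|x-u_n\|^2}{4\,|f(x)-f(u_n)-\langle G(u_n),x-u_n\rangle|},\qquad x\in\{v_{n-1},v_n\},$$

whenever they are defined. We still have $\rho_n\ge\min\{\rho_0,\mu/L\}$, so $\rho_n/\rho_{n+1}\to1$. The estimates of Case 1 then hold up to factors $1+o(1)$. The conclusion of Theorem 3.2 follows for every $\rho_0$.

## 4. A divergent example

**Theorem 4.1.** *For every $\mu\in(0,1)$ there is $\Lambda_\mu<\infty$ with the following property. Let $\rho_0>0$ and $K=E=\mathbb R^2\times\ell^2$. There is an operator $G=\nabla f$ satisfying* (B1)–(B3), *with $\rho_0L\le\Lambda_\mu$ and $\Omega=\{0\}$, and there are a $\frac12$-contraction $g$, a point $u_0$ and admissible weights, such that:*

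1. *$\rho_n=\rho_0$ and $u_n\ne v_n$ for all $n$;*
2. *$\{u_n\}$ has no weak limit;*
3. *$\liminf f(u_n)=\min f<\limsup f(u_n)$.*

By rescaling $f$, we may assume $\rho_0=1$. Write $u=(p,z)$ with $p=(x,y)\in\mathbb R^2$ and $z\in\ell^2$. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$.

The trajectory will repeat a cycle. With negligible weights, $f$ falls almost to its minimum while $z$ travels from $e_1$ to a distant $e_k$. Near $e_k$, the gradient almost vanishes on a geometric sequence of level sets. Small weights can slide the iterate along each of these sets, and a single Tseng step can carry it up to the next one. At a fixed level, the viscosity term brings $z$ back to $e_1$.

We choose parameters $\nu,\varepsilon,J,\delta,\eta$ in this order. The integer $J$ is sufficiently large, and the others are sufficiently small, in terms of $\mu$ and the earlier choices. The constants in $O(\cdot)$ and $\asymp$ are absolute. The constants $c,C>0$ may depend on $\nu$ and $\varepsilon$ only.

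### 4.1. The function

**The planar part.** Put $r_j=e^{-j\pi/2}$ for $j\in\mathbb Z$. Fix a smooth $b\ge0$ on $(0,\infty)$ with $b(e^{\pi/2}y)=b(y)$ that is positive exactly on the intervals $(r_j/4,r_j/2)$. Fix a smooth $\vartheta$ with $\vartheta(t)=t$ for $|t|\le1/20$ and $\vartheta(t)=0$ for $|t|\ge1/10$.

Let $B(p)=-y^2b(y)\vartheta(x/y)$ for $y>0$, and $B(p)=0$ otherwise. Its Hessian is bounded by scale invariance. We scale $b$ so that the bound is at most $1/10$. Then

$$q(p)=\|p\|^2+B(p)+\varepsilon^{-2}x_+^2$$

is convex, and $|B(p)|\le\|p\|^2/20$. Moreover,

$$q(p)=\|p\|^2-xy\,b(y)+\varepsilon^{-2}x_+^2\qquad\text{if } y>0,\ |x|\le y/20. \tag{4.1}$$

If $x<0<y$, then $q$ and $\nabla q$ agree with $\|p\|^2$ and $2p$ whenever $x\le-y/10$ or $r_j/2\le y\le1.2r_j$ for some $j$.

**The sequence part.** Join $e_1,e_2,\dots$ by consecutive quarter circles. Subdivide this path by points $\zeta_1=e_1,\zeta_2,\dots$, including every $e_k$, so that the successive angles $\gamma_i$ satisfy $\sum\gamma_i^2\le10^{-4}$. If $\zeta_i=\cos t\,e_k+\sin t\,e_{k+1}$ with $0\le t<\pi/2$, put $\tau_i=-\sin t\,e_k+\cos t\,e_{k+1}$. Also put $\tau_0=e_1$. Then

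$$\zeta_{i+1}=\cos\gamma_i\,\zeta_i+\sin\gamma_i\,\tau_i,\qquad\langle\zeta_l,\tau_i\rangle\ge0\quad(l\ge i).$$

Choose $\beta_i>0$ with $\sum\beta_i\le\delta^2$ and $\sum_{l>i}\beta_l\le\delta\kappa_i$ for $i\ge1$, where $\kappa_i=\gamma_i^2\beta_i$. Define

$$h(z)=\sum_{i\ge0}\beta_i\min\{0,\langle z,\tau_i\rangle\}^2,\qquad P(u)=q(p)+h(z)+(\|z\|-2)_+^2 .$$

Then $\sqrt h$ is $\delta$-Lipschitz and $h(\zeta_i)\le\delta\kappa_i$. The function $P$ is convex and has a Lipschitz gradient.

If $h(z)=0$, then $\tau_0$ and the first and last tangent on each arc force $0\le z_1\le z_2\le\cdots$, so $z=0$. Hence $P$ vanishes only at $0$.

**The regions of small gradient.** For $k\ge2$, consider the closed convex sets

$$U_k=\{e_1+s(z-e_1):\ 1/200\le s\le1,\ \|z-e_k\|\le1/10\}.$$

The functional $z_k-z_l$ shows that $\operatorname{dist}(U_k,U_l)>1/200$ for $k\ne l$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ that vanishes on $[10^{-6},\infty)$. Set

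$$W(z)=\eta\Big(1-\sum_{k\ge2}(1-1/k)\,\chi(\operatorname{dist}(z,U_k)^2)\Big).$$

Then $0<W\le\eta$, and $W=\eta/k$ on $U_k$. The gradient of $W$ is $O(\eta)$-Lipschitz. Since $W\ge0$, this implies $\|\nabla W\|^2=O(\eta W)$.

**The objective and the contraction.** Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Fix a smooth $m$ that equals $\sin^2s$ for $s\le-1$, is positive on $[-1,0]$, and equals $1$ for $s\ge0$. Put

$$\psi(s)=e^s\omega(s+1)\sin2s,\qquad\Theta(s,w)=\int_{-\infty}^se^tm(t)\,dt+w^2\psi(s).$$

Define $f(0)=0$ and, for $u\ne0$,

$$S(u)=\log P(u)+\delta\,\omega(\log P(u))\|z\|^2,\qquad f(u)=\nu\,\Theta(S(u),W(z)).$$

Finally, define the $\frac12$-contraction

$$g(u)=(a(z),e_1),\qquad a(z)=\big(-\varepsilon^2-\tfrac12(z_1-\tfrac12)_+,\ 1\big).$$

**Lemma 4.2.** *We have $f\asymp\nu P$. The operator $G=\nabla f$ is Lipschitz and pseudomonotone on $E$, and it vanishes only at $0$. On $\{x\le0\}$, its Lipschitz constant is less than $\mu$ and $\|G\|=O(\nu\sqrt P)$. For $u\neq0$, its $p$-component is $\alpha(u)\nabla q(p)$ with $0<\alpha(u)=O(\nu)$.*

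*Proof.* For $0<w\le\eta$ we have $\Theta\asymp e^s$ and $\Theta_s\asymp e^s(m(s)+w^2)$. The second estimate holds because $\psi'(s)=2e^s$ at each zero of $m$. This gives the assertions on $f$ and $\alpha$.

On $\{P\ge1\}$, the function $f-\nu P$ is constant. On $\{0<P\le1\}$ we have $\|z\|\le3$ and $e^S\asymp P$. There $\|\nabla S\|\le C/\sqrt P$, and $\nabla S$ has local Lipschitz constant at most $C/P$. The chain and product rules show that $\|G\|\le C\nu\sqrt P$ and that $G$ is $C\nu$-Lipschitz. On $\{x\le0\}$ these constants are absolute, since $\varepsilon$ does not occur. A small $\nu$ therefore gives the stated bound.

For pseudomonotonicity we use a second order criterion of the type in [8]. Restrict all functions to a line, and let $n$ be the norm of the $z$-component of its direction. Primes denote derivatives along the line. First derivatives are locally Lipschitz away from $0$, and the inequalities below hold almost everywhere.

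Put $\ell=\log P$ and $Z=\|z\|^2$. Convexity of $P$ gives $\ell''\ge-\ell'^2$. With dots denoting derivatives of $\omega$,

$$S'=(1+\delta\dot\omega Z)\ell'+\delta\omega Z',$$

$$S''=(1+\delta\dot\omega Z)\ell''+\delta\ddot\omega Z\ell'^2+2\delta\dot\omega\ell'Z'+2\delta\omega n^2.$$

The first identity gives $|\ell'|\le2|S'|+12\delta\omega n$. Since $\dot\omega^2=O(\omega)$, the second gives

$$S''\ge2\delta\omega n^2-O(\ell'^2+\delta^2\omega n^2)\ge\delta\omega n^2-O(S'^2). \tag{4.2}$$

We claim that

$$f''\ge-H(u)f'^2 \tag{4.3}$$

for some $H$ that is locally bounded on $E\setminus\{0\}$. Where $S\ge-1$, the term $\psi$ vanishes and (4.3) follows directly from (4.2).

Where $S<-1$, we have $\omega(\ell)=1$. Put $M=|\sin S|+W$. Then

$$\Theta_s\asymp e^SM^2,\qquad|\Theta_{ss}|+|\psi|=O(e^SM),\qquad|\psi_s|=O(e^S),$$

$$|(W^2)'|=O(\sqrt\eta\,M^{3/2}n),\qquad|(W^2)''|=O(\eta Mn^2).$$

From $f'/\nu=\Theta_sS'+(W^2)'\psi$ we obtain $S'^2\le H_1(u)f'^2+O(\eta Mn^2)$, with $H_1$ locally bounded. Therefore, for an absolute constant $c_0>0$,

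$$\begin{aligned}
f''/\nu&=\Theta_sS''+\Theta_{ss}S'^2+2(W^2)'\psi_sS'+(W^2)''\psi\\
&\ge e^S\big[c_0\delta M^2n^2-O(MS'^2+\eta M^2n^2)\big].
\end{aligned}$$

This proves (4.3) when $\eta$ is small compared with $\delta$.

Suppose that $f'$ is nonnegative at one point of the line and negative at a later point $t_1$. Let $t_0$ be its last zero before $t_1$. On $[t_0,t_1]$ we have $f\ge f(t_1)>0$, so this segment avoids $0$. By (4.3), $(-f')'$ is at most a constant multiple of $-f'$ there. Gronwall's inequality forces $f'=0$ on the segment, a contradiction.

Thus (B2) holds. By Lemma 2.1, each zero of $G$ minimizes $f$, so it equals $0$. ∎

### 4.2. The descent

For a point $u$, write $v=u-G(u)$ and $t=u-G(v)$. Call $u$ *regular* if

$$\|G(u)-G(v)\|<\mu\|G(u)\|.$$

At a regular point, Algorithm A with step size $1$ neither stops nor changes its step size. By Lemma 4.2, a point $u\ne0$ is regular if both $u$ and $v$ lie in $\{x\le0\}$.

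A *path* is a finite sequence of steps $u\mapsto\phi g(u)+(1-\phi)t$, each taken from a regular point. For now we allow $\phi=0$. Consider the open set

$$\mathcal O=\{u:\ \|u-(0,e_1)\|<0.03,\ \ y>0,\ \ x<-y/10\}.$$

**Lemma 4.3.** *For every starting point in $\mathcal O$ and every $i\ge1$, a path with zero weights reaches a point with*

$$P(u)\le\kappa_i,\qquad\|u-(0,\zeta_i)\|\le1/20,\qquad y>0,\quad x<-y/10 .$$

*Proof.* In the cone $y>0$, $x<-y/10$, the $p$-components of $v$ and $t$ are positive multiples of $p$. So the iterates stay in this cone and are regular. Also $P(v)\asymp P(u)$, because $\|u-v\|=O(\nu\sqrt{P(u)})$.

The values $P(u_n)$ cannot stay above a positive constant. Otherwise $f(v_n)$ would exceed $f$ on some ball of radius $R$ about $0$. Lemma 2.1(2) would give $\langle G(v_n),v_n\rangle\ge R\|G(v_n)\|$, and (2.2) would give $\sum\|G(v_n)\|<\infty$. The iterates would converge in norm to a nonzero point, which by regularity would be a zero of $G$.

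While $P(u)>\kappa_i$, we have $f(v)\ge f(0,\zeta_i)$, since $h(\zeta_i)\le\delta\kappa_i$. By (2.2), the distance to $(0,\zeta_i)$ does not increase during these steps. When $P(u)\le\kappa_i$, we have $\langle z,\tau_i\rangle\ge-\gamma_i$. If $\|z\|\le2$, it follows that

$$\|u-(0,\zeta_{i+1})\|^2-\|u-(0,\zeta_i)\|^2=2(1-\cos\gamma_i)\langle z,\zeta_i\rangle-2\sin\gamma_i\langle z,\tau_i\rangle\le4\gamma_i^2.$$

Run until $P\le\kappa_1$, then until $P\le\kappa_2$, and so on. By induction, at stage $i$ the squared distance to $(0,\zeta_i)$ is at most $0.03^2+4\sum\gamma_l^2<20^{-2}$. ∎

### 4.3. The climb

Fix a large $k$ and an index $j\ge J$. Put

$$w=\eta/k,\qquad r=r_j,\qquad s=S+j\pi,\qquad\bar\phi=rw^{3/2}.$$

The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $j$. In this subsection we assume, at each iterate considered, that

$$\text{the ball of radius }10^{-4}\text{ about }z\text{ lies in }U_k,\qquad h(z)\le\delta r^2. \tag{4.4}$$

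In Lemmas 4.5 and 4.6 we also assume $z_1\le1/2$, so that $a=(-\varepsilon^2,1)$. The proofs bound the displacement of $z$ step by step. In Section 4.4 these bounds will verify the assumptions inductively.

When $P\asymp r^2$, the definitions give $G=\nu\Theta_s(S,w)\nabla S$, that is,

$$G=\alpha\cdot\big(\nabla q(p),\ \nabla h(z)+2\delta Pz\big),\qquad\|\nabla h(z)+2\delta Pz\|=O(\delta r), \tag{4.5}$$

$$\alpha=\nu e^{\delta\|z\|^2}\big(\sin^2s+w^2(\sin2s+2\cos2s)\big)\asymp\nu(\sin^2s+w^2). \tag{4.6}$$

Moreover, $q=r^2e^s(1+O(\delta))$. The same formulas apply at the trial points $v$.

**Lemma 4.4.** *There is $C_*$, depending only on $\nu$ and $\varepsilon$, such that the following holds for large $k$. Suppose that*

$$0\le s\le C_*w^{3/4} \tag{4.7}$$

*and $\langle\nabla q(p),a(z)\rangle\ge r/20$. Then $u$ is regular, $\|G(u)\|\le C\bar\phi$, and $G(v)=G(u)+o(\bar\phi)$. The $z$-component of $G(v)$ has norm at most $C\delta\bar\phi$. The step with weight $\bar\phi$ preserves* (4.7).

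*Proof.* We have $c/r\le\|\nabla S\|\le C/r$, and $\nabla S$ is $C/r^2$-Lipschitz near $u$. So $\|G(u)\|\le Cr(s^2+w^2)\le C\bar\phi$. Within distance $C\bar\phi$ of $u$, the Lipschitz constant of $G$ is at most $Cw^{3/4}$. Together with (4.5), this proves all assertions except the last.

Since $r_J$ and $\delta$ are small,

$$P\,\langle\nabla S,g(u)-u\rangle=\langle\nabla q,a\rangle-\langle\nabla q,p\rangle+O(\delta r)\in[r/40,\ Cr].$$

The next point is $u-G(u)+\bar\phi(g(u)-u)+o(\bar\phi)$. Hence $s$ changes by

$$-A(s^2+w^2)+A'w^{3/2},$$

where $A,A'\in[c,C]$ for large $k$, with bounds independent of $C_*$. This change is positive when $s/w^{3/4}$ is below a small constant. For large $C_*$, it is negative when $s/w^{3/4}\ge C_*/2$. Its size is $o(w^{3/4})$, so (4.7) is preserved. ∎

We record a consequence. Suppose that (4.7) holds and $-y/2\le x<0$. Then $0.8r\le y\le1.05r$, so $q=\|p\|^2$ nearby and $\langle\nabla q,a\rangle\ge2y$. The next value of $p$ is a positive combination of $p$ and $a(z)$, both of which lie in the cone $-y/2\le x<0$. Therefore

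$$\text{steps with weight }\bar\phi\text{ are regular and preserve both (4.7) and }-y/2\le x<0. \tag{4.8}$$

Call a point *$j$-ready* if it satisfies (4.7) and $-\varepsilon r\le x<0<y$.

**Lemma 4.5.** *Let $j>J$. From a $j$-ready point, a path with weights at most $\bar\phi$ reaches a point with*

$$S=-(j-1)\pi,\qquad x>0,\qquad y\ge r_{j-1}/15.$$

*Along this path, $z$ moves by at most $Cr$.*

*Proof.* Let $G^0$ be the operator obtained by replacing $q$ with $\|p\|^2$ in the construction. It agrees with $G$ where $x<0$ and $r/2\le y\le1.2r$. For $\theta\in[0,1]$, run the iteration for $G^0$ from the given point, with step size $1$ and constant weight $\theta\bar\phi$. Let $y_n$ and $\tilde y_n$ be the $y$-coordinates of $u_n$ and $v_n$. Each $p_{n+1}$ is a nonnegative combination of $p_n$ and $a$, so $-2\varepsilon y\le x<0$ at all these points.

First take $\theta=0$. While $y\ge r/3$ we have $s\ge-2.2$. By (4.5), each step lowers $s$ by at least $\alpha(v)/2$. Since $S(v)-S(u)=O(\alpha(u))$, formula (4.6) shows that this is at least $c(s^2+w^2)$. Consequently, with $d=\nu r/10$, there is an index $N\le C/w$ such that $\tilde y_N\le r/2-d$. Note that $N\bar\phi=o(r)$.

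Now take any $\theta$, and consider the steps up to $N$ while $y\ge r/3$. We have $y_{n+1}\le y_n-\alpha(v_n)y_n+\bar\phi$. So $y_n\le1.1r$ and $\sum\alpha(v_n)=O(1)$. By (4.5), $z$ moves by $O(\delta r)+o(r)$.

For $r/3\le y\le2r/3$, formula (4.6) gives $\nu/2\le\alpha\le2\nu$ and $\alpha(v)-\alpha(u)=O(\nu^2)$. In this range,

$$\tilde y_n\le(1-\nu)y_n,\qquad y_{n+1}=\tilde y_n+O(\nu^2r)+o(r). \tag{4.9}$$

In particular, $\tilde y_n\in[r/2-d,r/2]$ implies $\tilde y_{n+1}<r/2-d$.

The function $Y(\theta)=\min_{n\le N}\tilde y_n$ is continuous. We have $Y(0)\le r/2-d$, while $Y(1)>r/2$ by (4.8). Choose an interval $[\theta_0,\theta_1]$ on which $r/2-d\le Y\le r/2$, with $Y(\theta_0)=r/2-d$ and $Y(\theta_1)=r/2$. For $\theta$ in this interval, (4.9) gives

$$\tilde y_n>r/2\quad(n<N),\qquad\tilde y_N=Y(\theta),\qquad y_N\ge r/2.$$

Thus $u_0,\dots,u_N$ is a path for $G$ itself, and $v_N$ is the true trial point of $u_N$. Both $u_N$ and $v_N$ have $x<0$, so $u_N$ is regular.

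Take one more step, with weight zero, to $t(\theta)=u_N-G(v_N)$. Its $y$-coordinate lies in $[r/3,2r/3]$. By (4.1), its $x$-coordinate is at least

$$-3\varepsilon r+\tfrac16\nu r\,b(\tilde y_N).$$

At $\theta_1$ we have $G(v_N)=G^0(v_N)$. The $x$-coordinate is then negative, and $S(t(\theta_1))<-j\pi$.

At $\theta_0$ we have $b(\tilde y_N)=b(1/2-\nu/10)$, a positive number independent of $\varepsilon$ and $j$. For small $\varepsilon$, the term $\varepsilon^{-2}x_+^2$ therefore makes $S(t(\theta_0))>-(j-1)\pi$.

By continuity, $S(t(\theta))=-(j-1)\pi$ for some $\theta$. At this point necessarily $x>0$, and $y\ge r/3\ge r_{j-1}/15$. ∎

**Lemma 4.6.** *From a point with $S=-j\pi$, $x>0$ and $y\ge r/15$, a path with constant weight $\bar\phi$ reaches a $j$-ready point. Along this path, $z$ moves by at most $Cr$.*

*Proof.* We show inductively that, while $x\ge0$, condition (4.7) holds, $x$ decreases and $y\ge r/20$. At such a point $x\le2\varepsilon r$, so (4.1) applies and

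$$y^2+(1+\varepsilon^{-2})x^2=r^2(1+O(\varepsilon)). \tag{4.10}$$

Also $\langle\nabla q,a\rangle=2y+O(\varepsilon r)\ge r/20$, so Lemma 4.4 applies.

We have $\partial_xq=2(1+\varepsilon^{-2})x-yb(y)\ge0$. Indeed, if $b(y)\ne0$, then $y<r/2$, and (4.10) gives $x\ge\varepsilon r/2$. The step therefore decreases $x$ by at least $\varepsilon^2\bar\phi-o(\bar\phi)\ge\varepsilon^2\bar\phi/2$. Comparing (4.10) at the new point and at the initial point shows that $y\ge r/20$ persists.

After a total weight of at most $5r/\varepsilon$, we reach a point with $-C\bar\phi\le x<0$. This point is $j$-ready. Each step moves $z$ by at most $C\bar\phi$, which gives the last assertion. ∎

### 4.4. Proof of Theorem 4.1

Fix a point of $\mathcal O$ and a number $\tau\in(0,1)$. We construct a path from this point with all weights less than $\tau$ and total weight greater than $1$. It will pass through $\{P<\tau\}$ and end in $\mathcal O\cap\{y>r_J/2\}$.

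*Step 1: descent.* Take $k$ large, let $\zeta_i=e_k$, and put $\kappa=\kappa_i$. Then $\kappa\to0$ as $k\to\infty$. Lemma 4.3 leads to a regular point $u^\circ=(p^\circ,z^\circ)$ with $P(u^\circ)\le\kappa$ and $\|z^\circ-e_k\|\le1/20$.

*Step 2: the first level.* Choose $j_0$ with $\kappa^{1/4}\le r_{j_0}<5\kappa^{1/4}$. For large $k$, we have $j_0>J$ and $\sqrt\kappa\le\delta r_{j_0}$. A step from $u^\circ$ with weight $\phi\in[r_{j_0}/2,2r_{j_0}]$ gives

$$p=\phi\,(-\varepsilon^2,1)+o(r_{j_0}),\qquad x<0,\qquad\sqrt h=O(\delta r_{j_0}).$$

By continuity, some such weight gives $S=-j_0\pi$. The resulting point is $j_0$-ready.

*Step 3: the climb.* Apply Lemmas 4.5 and 4.6 alternately until a $J$-ready point is reached. The radii grow geometrically. Hence, at each step with current radius $r$, including the auxiliary runs in Lemma 4.5,

$$\|z-z^\circ\|\le Cr\le Cr_J\le1/100,\qquad\sqrt{h(z)}\le\sqrt\kappa+C\delta r\le\sqrt\delta\,r.$$

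These inequalities verify (4.4) and $z_1\le1/2$ inductively.

*Step 4: return.* Continue with weight $\bar\phi=r_Jw^{3/2}$. Let $\Pi$ be the product of the factors $1-\bar\phi$ in this stage, and stop when first $\Pi\le1/100$. The total weight of this stage lies between $4$ and $5$.

Let $\hat z$ be the value of $z$ at the start of the stage, so that $\|\hat z-e_k\|\le0.06$. Lemma 4.4 gives

$$\|z-e_1-\Pi(\hat z-e_1)\|\le C\delta .$$

Also $h(z)\le4\delta^2\le\delta r_J^2$. Thus (4.4) continues to hold, and (4.8) applies throughout. At the end, $\|z-e_1\|<0.02$, $\|p\|\le2r_J<0.01$ and $y\ge0.8r_J$.

It remains to check the direction of $p$. Once $\Pi\le1/10$, we have $z_1\ge0.85$, so the first coordinate of $a(z)$ satisfies $-a_1\ge1/6$. The ratio $R=-x/y$ obeys

$$R_{n+1}=(1-\lambda_n)R_n+\lambda_n(-a_1),\qquad\lambda_n=\bar\phi/y_{n+1}\ge\bar\phi/(2r_J).$$

A total weight of at least $2$ remains at that time. So finally $R\ge\frac16(1-e^{-1/r_J})>1/10$, and the path ends in $\mathcal O$. For large $k$, both $\kappa$ and all the weights are less than $\tau$.

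*Step 5: repetition.* The points of a finite path depend continuously on its weights. Regularity and the properties listed at the start of the proof are open conditions. We may therefore replace all zero weights by sufficiently small positive ones.

Start from any $u_0\in\mathcal O$ and concatenate such paths with $\tau=1/2,1/3,\dots$. The resulting weights are admissible. Every iterate is regular, so we obtain an infinite run of Algorithm A with $\rho_n=1$.

Along one subsequence $P(u_n)\to0$, and hence $y_n\to0$. Along another, $y_n>r_J/2$. Thus $\{u_n\}$ has no weak limit. Assertion (3) follows from $f\asymp\nu P$. ∎

**Remark 4.7.** The operator just constructed violates even (1.1). Choose $y_k>0$ so that $\bar u_k=((0,y_k),e_k)$ satisfies $S(\bar u_k)=-J\pi$. By (4.5) and (4.6), $G(\bar u_k)\to0$. However, $\bar u_k$ converges weakly to the nonzero point $((0,r_Je^{-\delta/2}),0)$, where $G$ does not vanish.

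Theorem 3.2 still applies to this operator when $\rho_0$ is small. It therefore covers problems for which weak limits of approximate solutions need not be solutions.

**Remark 4.8.** In the example, the trial step $\rho_0$ always passes the test $\rho_0\|G(u_n)-G(v_n)\|\le\mu\|u_n-v_n\|$. The same divergent sequence is therefore generated when the step size is chosen by backtracking on this test, as in the method studied for monotone operators in [12].
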